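# When Must a Spectral Graph Neural Network Fail? Optimal Bounds on the Prediction Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of a spectral Graph Neural Network (GNN) is often explained by how its filter responds to the node labels. Chen, Ma and Wang (2022) expressed this view through lower bounds on the binary prediction error. In this paper, we find the optimal bounds. For any number of classes, we obtain the best continuous lower bound in terms of the filter values and the spectra of labels and inputs. For two classes, we determine the whole interval of possible errors. We then derive the exact trade-off between error, homophily degree and input norm, and show that second-order filters attain it asymptotically. Finally, we give a necessary and sufficient condition for a filter to fail on a given graph, and prove that recognizing failure is NP-hard even for the GCN filter.

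## 1 Introduction

A spectral GNN passes learned signals through a graph filter and classifies nodes from the output. The same filter can work well on one graph and poorly on another. The usual explanation is that a filter fails when it suppresses the frequencies that carry the labels. This raises two questions: *how much error does a weak response force*, and *can spectral information decide whether a filter fails?*

Chen, Ma and Wang (2022), cited below as CMW, studied the first question for two classes. Their Theorem 3.2 bounds the error on $n$ nodes from below by $\frac{167}{800}n$ minus a clamped sum of margins. From it they derive bounds through response efficiency (Corollary 5.3) and homophily degree (Theorem 5.4). They treat more classes by approximation and give no converse. Moreover, their passage to the spectral domain exchanges the clamp with the Fourier transform, and we show that the two derived bounds are false as stated.

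We sharpen their first bound and replace the other two by optimal multi-class bounds. Three conclusions follow.

1. **Two numbers give the optimal spectral bound.** They are the correlation of the filtered input with the labels, and its energy (Theorems 3.2 and 5.1).
2. **Low homophily has an exact price in input norm.** With $K$ classes and filtered homophily degree $h$, the least norm that permits normalized error $\varepsilon\to0$ is
$$(1+o(1))\frac{\log((K-1)/\sqrt\varepsilon)}{\sqrt h+\sqrt\varepsilon}$$
(Theorem 5.2, Corollary 5.3 and Theorem 5.5).
3. **Failure on a given graph is governed by reweighted labels.** They yield a two-sided criterion (Theorem 5.4). No efficiently computable indicator can replace it unless P = NP (Theorem 5.6).

Sect. 3 formulates the error and states the general bound. Sect. 4 introduces graph indicators. Sect. 5 establishes optimality and treats specific filters. Proofs are in the appendix.

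## 2 Related Work

Our setting is that of CMW, where the graph is arbitrary and the input of the last filter is learnable. Zhang et al. (2023, 2025) state binary upper bounds using the same clamp and a spectral measure of heterophily. Wang and Zhang (2022) give conditions for the universality of linear spectral GNNs. Sharp results are known under statistical models. Baranwal et al. (2023) and Wang and Wang (2024) study contextual stochastic block models, and Ayday et al. (2025) compute the regression risk of linear GNNs. Our bounds concern the softmax error and assume no data model.

Several of our tools are classical. Bounding an expectation by a supporting quadratic is standard in moment problems (Karlin and Studden, 1966), and Popescu (2007) studies when two-point laws are extremal. Equalizing wrong-class logits by Jensen's inequality is familiar from neural collapse (Fang et al., 2021). Theorem 5.4 applies hard-margin duality (Bennett and Bredensteiner, 2000). Theorem 5.6 reduces from learning noisy halfspaces, which Kiani et al. (2024) used to prove hardness of training GNN weights. The main new ingredient is the construction of graphs that realize extremal margins with a prescribed spectral profile.

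## 3 Theoretical Analysis of Prediction Error

### 3.1 Problem Formulation

**Notations.** Let $\mathcal G_n$ be an undirected, unweighted graph with a self-loop at every node. Write $\tilde A=D^{-1/2}AD^{-1/2}$ and $\tilde L=I-\tilde A$. The eigenvalues $\lambda_i\in[0,2]$ of $\tilde L$ are the frequencies. A filter is a continuous function $g:[0,2]\to\mathbb R$. Node $i$ has class $c(i)\in\{0,\dots,K-1\}$, and $Y=(\mathbf y_0,\dots,\mathbf y_{K-1})$ is the one-hot label matrix.

Put $\kappa=K/(K-1)$ and $C=I_K-\mathbf 1\mathbf 1^\top/K$. For an input $X\in\mathbb R^{n\times K}$, the *input difference* and *label difference* are $\Delta X=XC$ and $\Delta Y=YC$. On $n\times K$ matrices we use
$$\langle U,V\rangle=\frac\kappa n\operatorname{tr}(U^\top V),\qquad \|U\|^2=\langle U,U\rangle,$$
so that $\|\Delta Y\|=1$. The clamp is $\psi(t)=\min\{\max\{t,-1\},1\}$.

For $K=2$, let $\Delta\mathbf y=\mathbf y_0-\mathbf y_1$ and $\Delta\mathbf x=\mathbf x_0-\mathbf x_1$. Their spectra $\delta$ and $\eta$ are their coordinates in an orthonormal eigenbasis of $\tilde L$. In this case $\|\Delta X\|$ is the root mean square of $\Delta\mathbf x$.

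### 3.2 Prediction Error

**Definition 3.1 (Prediction error).** With $\sigma$ the row-wise softmax,
$$Er(X,Y)=\|\sigma(g(\tilde L)X)-Y\|_F^2,\qquad \mathcal E=\frac{Er(X,Y)}{\kappa n}.$$

For $K=2$, $n\mathcal E$ is the quantity $Er(\mathbf x_0,\mathbf y_0)$ of CMW. Define
$$\varphi(t)=\Big(\frac{K-1}{K-1+e^t}\Big)^2 .$$
The uniform prediction has $\mathcal E=\varphi(0)$. For $m\in\mathbb R$, $v\ge0$ and $0<\alpha<\pi/2$, let
$$F_{m,v}(\alpha)=\cos^2\!\alpha\;\varphi(m+v\tan\alpha)+\sin^2\!\alpha\;\varphi(m-v\cot\alpha).$$
Let $\Phi^-(m,v)$ and $\Phi^+(m,v)$ be its minimum and maximum over $\alpha$. Both exist by Lemma A.2.

**Theorem 3.2 (Prediction error).** *For any graph, filter, input and $K\ge2$, set*
$$m=\langle g(\tilde L)\Delta X,\Delta Y\rangle,\qquad v=\big(\|g(\tilde L)\Delta X\|^2-m^2\big)^{1/2}.$$
*Then*
$$\mathcal E\ \ge\ \Phi^-(m,v)\ \ge\ \varphi(m)-\frac{v^2}{16}.$$
*If $K=2$, then also $\mathcal E\le\Phi^+(m,v)\le\varphi(m)+v^2/12$.*

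The proof is in Appendix A.1. Both parameters are spectral. For $K=2$,
$$m=\frac1n\sum_ig(\lambda_i)\delta_i\eta_i,\qquad m^2+v^2=\frac1n\sum_ig(\lambda_i)^2\eta_i^2 .$$

The clamped bound of CMW uses node-level data instead. We raise its constant from $167/800$ to the optimal value.

**Proposition 3.3 (Clamped bound).** *For $K=2$,*
$$Er(\mathbf x_0,\mathbf y_0)\ge\frac n4-\frac14\sum_i\psi\big(\Delta\mathbf y_i\,(g(\tilde L)\Delta\mathbf x)_i\big),$$
*with equality when $\Delta\mathbf x=0$.*

**Proposition 3.4 (Counterexample).** *Corollary 5.3 and Theorem 5.4 of CMW fail on a family of connected graphs, even with $g\equiv1$ and $X=Y$.*

Both propositions are proved in Appendix A.2.

## 4 Proposed Graph Indicators

### 4.1 Spatial Graph Indicators

**Definition 4.1 (Filtered homophily degree).**
$$\mathcal H_g=\langle\Delta Y,g(\tilde L)\Delta Y\rangle=\frac1n\Big(\sum_l\mathbf y_l^\top g(\tilde L)\mathbf y_l-\frac1{K-1}\sum_{l\ne k}\mathbf y_l^\top g(\tilde L)\mathbf y_k\Big).$$
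We write $\mathcal H_k$ when $g(\tilde L)=\tilde A^k$.

For $K=2$ these are the homophily degrees of CMW. They test the filter on the single signal $\Delta Y$. Our second indicator tests it on all reweightings of that signal.

**Definition 4.2 (Obstruction number).** A *reweighted label difference* is a nonzero matrix $U$ with rows
$$U_i=\sum_{k\ne c(i)}\omega_{ik}(e_{c(i)}-e_k)^\top,\qquad\omega_{ik}\ge0.$$
It is a *$\beta$-obstruction* if $\|g(\tilde L)U\|\le\beta\langle U,\Delta Y\rangle$. The number $\tau_g(\beta)$ is the least size of a node set that meets the row support of every $\beta$-obstruction.

The choice $\omega_{ik}=1/K$ gives $U=\Delta Y$.

### 4.2 Spectral Graph Indicators

**Definition 4.3 (Spectral profile).** Let $P_\lambda$ be the projection onto the $\lambda$-eigenspace of $\tilde L$. The profile $\nu$ assigns to $\lambda$ the $2\times2$ Gram matrix of $(P_\lambda\Delta Y,P_\lambda\Delta X)$. An *abstract profile* is any finitely supported measure on $[0,2]$ with positive semidefinite $2\times2$ values such that $\nu_{11}$ has mass one.

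The measure $\nu_{11}$ is the frequency distribution of the label difference, and
$$m=\int g\,d\nu_{12},\qquad m^2+v^2=\int g^2\,d\nu_{22},\qquad\mathcal H_g=\int g\,d\nu_{11}.\tag{1}$$
The response efficiency of CMW is $\mu_g=\mathcal H_g/\sum_ig(\lambda_i)$. We call the push-forward $g_\#\nu$ the *response profile*. It records the spectra of labels and inputs at each value of the filter.

## 5 Analysis of Graph Filters

### 5.1 Analysis of Prediction Error

#### 5.1.1 From Filter Response

Theorem 3.2 uses only two integrals of the profile. The next theorem shows that the rest of the response profile cannot improve it.

Fix positive class proportions $\pi_k$, and put
$$\Lambda=\max_k\sum_{l\ne k}\frac{\pi_k}{\pi_l},\qquad\rho=\frac2{5\Lambda}.$$

**Theorem 5.1 (Optimality of the spectral bound).** *Let $\nu$ be an abstract profile, $g$ a filter and $\alpha\in(0,\pi/2)$. Define $m,v$ by (1).*

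1. *Suppose $\nu$ is supported in $[1-\rho,1+\rho]$. Then there is a sequence of connected labelled graphs and inputs whose class proportions tend to $(\pi_k)$, whose profiles tend weakly to $\nu$, and whose errors $\mathcal E$ under $g$ tend to $F_{m,v}(\alpha)$.*
2. *For arbitrary $\nu$, the same proportions and error are obtained in the limit under a filter with the same range as $g$, with response profiles tending to $g_\#\nu$.*

The proof is in Appendix A.3. Choosing $\alpha$ to minimize $F_{m,v}$ shows that **every valid lower bound that is a weakly continuous function of the response profile is at most $\Phi^-(m,v)$**. By Bernstein approximation, this also covers bounds claimed only for polynomial filters with values in $[0,1]$. For $K=2$, the possible limiting errors are exactly the interval $[\Phi^-,\Phi^+]$.

For balanced classes, the radius $\rho=2/(5(K-1))$ in part 1 is optimal up to a factor $5/2$. Indeed, $\tilde A$ is nonnegative and $\mathbf 1^\top\tilde A\mathbf 1\le n$. Hence every graph has $\int(1-\lambda)\,d\nu_{11}=\mathcal H_1\ge-1/(K-1)$.

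#### 5.1.2 From Graph Homophily Degree

Since inputs are learned, we next eliminate their spectrum. For $h\in[0,1]$ and $B>0$, let
$$\Gamma(h,B)=\min_{|m|\le B\sqrt h}\Phi^-\big(m,\sqrt{B^2-m^2}\big).$$

**Theorem 5.2 (Spatial lower bound).** *Suppose $|g|\le1$ and $\|g(\tilde L)\Delta Y\|^2\le h\le1$. Every input with $\|\Delta X\|\le B$ satisfies*
$$\mathcal E\ \ge\ \Gamma(h,B)\ \ge\ \varphi(B\sqrt h)-\frac{B^2}{16}.$$
*If $0\le g\le1$, one may take $h=\mathcal H_g=\mu_g\sum_ig(\lambda_i)$. If $K\le23$, then $\Gamma(h,B)=\Phi^-(B\sqrt h,B\sqrt{1-h})$.*

Theorem 5.5 shows that $\Gamma$ is optimal for all $K$, $h$ and $B$. Its inverse has a simple asymptotic form.

**Corollary 5.3 (Input norm).** *Let $B^*(\varepsilon,h)=\inf\{B:\Gamma(h,B)\le\varepsilon\}$. As $\varepsilon\to0$, uniformly in $h\in[0,1]$ and $K\ge2$,*
$$B^*(\varepsilon,h)=(1+o(1))\frac{\log((K-1)/\sqrt\varepsilon)}{\sqrt h+\sqrt\varepsilon}.$$

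The proofs are in Appendix A.4. Thus **low response efficiency guarantees failure only when the input norm is limited**. Even at $h=0$, a network may sacrifice a small set of nodes and fit the rest. This accounts for the term $\sqrt\varepsilon$.

#### 5.1.3 From the Obstruction Number

The preceding bounds are optimal over families of graphs. For an individual graph, the obstruction number gives bounds in both directions.

**Theorem 5.4 (Failure criterion).** *For every graph, filter, $B>0$ and $\gamma\ge0$,*
$$\frac{\tau_g(\gamma/B)}{1+e^{2\gamma}}\le\min_{\|\Delta X\|\le B}Er(X,Y)\le2\tau_g(\gamma/B)+nK^2e^{-2\gamma}.$$
*For unrestricted inputs,*
$$\tfrac12\tau_g(0)\le\inf_XEr(X,Y)\le2\tau_g(0)\le2\dim\ker g(\tilde L).$$

The proof is in Appendix A.5. Hence **a filter has error of order $n$ for all inputs if and only if $\tau_g(0)$ has order $n$**. In particular, no positive lower bound for an invertible filter can hold uniformly over all inputs.

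### 5.2 Applied to Specific Graph Filters

The curve $\Gamma$ is already attained by the low-order filters used in practice.

**Theorem 5.5 (First/second-order).** *Fix $h\in[0,1]$ and $B>0$.*

1. *For every $K$ and all positive limiting class proportions, there is a sequence of connected graphs, filters and inputs with $\|\Delta X\|=B$, $\mathcal H_g\to h$ and $\mathcal E\to\Gamma(h,B)$. Each filter is $\theta+(1-\theta)(1-\lambda)^2$ or $\theta+(1-\theta)\lambda(2-\lambda)$, with $\theta\in[0,1]$.*
2. *Fix $k\ge1$. The filter $\tilde A^k$ satisfies $\mathcal E\ge\Gamma(\mathcal H_{2k},B)$ whenever $\|\Delta X\|\le B$. For $K=2$, there is a sequence of connected graphs and inputs with $\|\Delta X\|=B$, $\mathcal H_{2k}\to h$ and $\mathcal E\to\Gamma(h,B)$.*

For the GCN filter $\tilde A$, the bound therefore depends on the **two-step** homophily degree. One might hope that a more refined computable indicator detects failure on every graph. This is impossible unless P = NP.

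**Theorem 5.6 (Hardness).** *Fix $k\ge1$ and $0<\varepsilon<1/8$. For $K=2$ and the filter $\tilde A^k$, it is NP-hard to distinguish labelled graphs with $\inf_X\mathcal E\le\varepsilon$ from those with $\inf_X\mathcal E\ge\frac14-\varepsilon$.*

The value $\frac14$ is optimal, since $X=0$ attains it. Both theorems are proved in Appendix A.6.

**Filter banks.** Theorem 3.2 depends only on the logits, so it also applies to a bank with logits $\sum_jg_j(\tilde L)X_j$. Suppose $\sum_jg_j^2\le1$ and $\sum_j\|\Delta X_j\|^2\le B^2$. By Cauchy–Schwarz, the proof of Theorem 5.2 then applies with $h=\sum_j\|g_j(\tilde L)\Delta Y\|^2$.

## 6 Conclusion

We determined the optimal lower bounds on the prediction error in terms of the response profile, and in terms of homophily degree and input norm. We also characterized failure on individual graphs up to constant factors. The optimality statements are asymptotic in $n$ and use dense graphs, and the upper endpoint $\Phi^+$ is established only for two classes. Sparsity, class-by-class spectra or frequencies outside the band of Theorem 5.1 may permit stronger bounds. As in CMW, the error measures fit to the labels rather than generalization.

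## A Proofs of Theorems

Throughout, $Z=g(\tilde L)\Delta X$. Its rows sum to zero, and it has the same softmax as $g(\tilde L)X$. The *margin* $t_i=\kappa Z_{i,c(i)}$ is the correct logit minus the mean of the other logits. Let $T$ be the margin of a uniformly random node. We write $\|\cdot\|_2$ for Euclidean and operator norms, and $|\cdot|$ for entrywise absolute value.

With $s=(K-1)/(K-1+e^t)$ we have $s'=-s(1-s)$, so
$$\varphi'=-2s^2(1-s),\quad\varphi''=2s^2(1-s)(2-3s),\quad\varphi'''=-2s^2(1-s)(12s^2-15s+4).\tag{2}$$
Thus $\varphi'''$ has exactly two zeros, at $s=(15\pm\sqrt{33})/24$. There $\varphi''$ equals $-0.120\ldots$ and $0.154\ldots$, and $\varphi''$ vanishes at $\pm\infty$. Therefore
$$-\tfrac18\le\varphi''\le\tfrac16.\tag{3}$$

### A.1 Proof of Theorem 3.2

We need two lemmas.

**Lemma A.1.** *We have $\mathbb ET=\langle Z,\Delta Y\rangle$, $\mathbb ET^2\le\|Z\|^2$ and $\mathcal E\ge\mathbb E\varphi(T)$. Both inequalities are equalities if $Z_i=t_i\Delta Y_i$ for all $i$. This always holds for $K=2$.*

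*Proof.* Note that $t_i=\kappa Z_i\cdot\Delta Y_i$ and $\|\Delta Y_i\|_2^2=1/\kappa$. The moment statements follow by averaging and Cauchy–Schwarz.

Let $p=\sigma(Z_i)$ and $c=c(i)$. Jensen's inequality gives $\sum_{k\ne c}e^{Z_{ik}-Z_{ic}}\ge(K-1)e^{-t_i}$, so $(1-p_c)^2\ge\varphi(t_i)$. The loss at node $i$ is
$$(1-p_c)^2+\sum_{k\ne c}p_k^2\ge\kappa(1-p_c)^2\ge\kappa\varphi(t_i).$$
Every step is an equality when the wrong logits coincide. ∎

**Lemma A.2.** *Among random variables $T$ with mean $m$ and variance at most $v^2$, the minimum and the maximum of $\mathbb E\varphi(T)$ are attained. Each equals $F_{m,v}(\alpha)$ for some $\alpha$. Consequently they are $\Phi^-(m,v)$ and $\Phi^+(m,v)$.*

*Proof.* The case $v=0$ is trivial. Let $v>0$ and $f=\pm\varphi$. For $b\ge a^2$, define
$$V(a,b)=\min\{\mathbb Ef(T):\ \mathbb E(T-m)=a,\ \mathbb E(T-m)^2\le b\}.$$
The feasible laws are tight and uniformly integrable, and the second moment is weakly lower semicontinuous. They thus form a weakly compact set, and the minimum exists.

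Mixing laws shows that $V$ is convex. It is also nonincreasing in $b$. At the interior point $(0,v^2)$ it therefore has a subgradient $(p,-q)$ with $q\ge0$. Comparing with the point mass at $t$ gives
$$r(t):=f(t)-V(0,v^2)-p(t-m)+q\big((t-m)^2-v^2\big)\ge0 .$$
For a minimizer $T^*$ we have $\mathbb Er(T^*)=q(\operatorname{Var}T^*-v^2)\le0$. Hence $r(T^*)=0$ almost surely, and $q(\operatorname{Var}T^*-v^2)=0$.

If $q=0$, boundedness of $f$ forces $p=0$. Then $f$ attains its infimum, which contradicts strict monotonicity. So $\operatorname{Var}T^*=v^2$.

Every zero of $r$ is a zero of $r'$. If $r$ had three zeros, Rolle's theorem would give five zeros of $r'$ and then three zeros of $r'''=f'''$, contradicting (2). So $T^*$ takes exactly two values.

Finally, the two-point laws with mean $m$ and variance $v^2$ are precisely those with masses $\cos^2\alpha$ and $\sin^2\alpha$ at $m+v\tan\alpha$ and $m-v\cot\alpha$. ∎

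**Proof of Theorem 3.2.** By Lemma A.1, the margin $T$ has mean $m$ and variance at most $v^2$. Also $\mathcal E\ge\mathbb E\varphi(T)$, with equality for $K=2$. Lemma A.2 gives the bounds by $\Phi^\pm$. For the explicit bounds, expand $\varphi$ to second order at $m$, apply (3), and take expectations under the extremal laws. ∎

### A.2 Proof of Propositions 3.3 and 3.4

**Proof of Proposition 3.3.** It suffices to show $\varphi(t)\ge(1-\psi(t))/4$ for $K=2$. The line $(1-t)/4$ is tangent to $\varphi$ at $0$. By (2), $\varphi$ is convex on $[-\log2,\infty)$, which settles $t\in[-\log2,1]$.

On $[-1,-\log2]$, $\varphi$ is concave. The inequality holds at both endpoints, since $\varphi(-1)=(e/(1+e))^2>1/2$, and hence holds between them. For $t<-1$ use monotonicity, and for $t>1$ use positivity. ∎

**Proof of Proposition 3.4.** Let $r$ be the number of nonzero $\delta_i$, and let $\mathbf I(\delta)=-\sum_{\delta_i\ne0}\log(\delta_i^2/n)$. For $g\equiv1$, the two statements of CMW read
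$$Er(\mathbf x_0,\mathbf y_0)>\frac{167}{800}n-\frac{\mathbf I(\delta)}{\log r},\qquad Er(X,Y)>\frac{167}{400}n-\frac{\mathbf I(\delta)}{2\log n}.$$

Take two classes of $N\ge2$ nodes each. Make class 0 a clique, give class 1 only its self-loops, and add all edges between the classes. The degrees are $2N$ and $N+1$.

On class-constant signals, $\tilde A$ has eigenvalues $1$ and $\frac1{N+1}-\frac12$. Its other eigenvalues are $0$ and $\frac1{N+1}$. The first two eigenvalues are thus simple, and they carry all of $\delta$. The weight on the eigenvalue $1$ is
$$\frac{\delta_0^2}{n}=\frac{(\sqrt{2N}-\sqrt{N+1})^2}{2(3N+1)}\longrightarrow\frac{(\sqrt2-1)^2}6\in(0,1).$$
So $r=2$ and $\mathbf I(\delta)=O(1)$. Both statements would then give $\mathcal E\ge167/800-o(1)$. But $X=Y$ has $\mathcal E=(1+e)^{-2}<0.073$. ∎

### A.3 Proof of Theorem 5.1

We first show how to turn a small matrix into a sequence of graphs. Let $Q=\operatorname{diag}(\sqrt{\pi_k})\,C$, so that $\|Q\|_F^2=1/\kappa$.

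Call a symmetric $r\times r$ matrix $S$ with $\|S\|_2\le1$ *realizable* if there is a symmetric, entrywise nonnegative $rK\times rK$ matrix $W$ that fixes a strictly positive vector and satisfies
$$W(\xi\otimes Q)=(S\xi)\otimes Q\qquad\text{for all }\xi\in\mathbb R^r.\tag{4}$$

**Lemma A.3.** *Let $S$ be realizable, let $y\in\mathbb R^r$ be a nonnegative unit vector, and let $x\in\mathbb R^r$. There is a sequence of connected labelled graphs with class proportions tending to $(\pi_k)$, and inputs with $\|\Delta X\|=\|x\|_2$, such that:*

1. *the profiles tend weakly to the profile of $(y,x)$ with respect to $I-S$;*
2. *if $g(I-S)x=(t_ay_a)_{a\le r}$ for some numbers $t_a$, then $\mathcal E\to\sum_ay_a^2\varphi(t_a)$.*

*Proof.* **The graphs.** Index blocks by $b=(a,k)$ and put $q_b=y_a^2\pi_k$. Let $w$ be a positive unit vector fixed by $W$.

Suppose first that $W$ and $q$ are strictly positive. Partition the nodes into blocks $V_b$ of sizes $n_b$, with $n_b/n\to q_b$. Join nodes of $V_b$ and $V_{b'}$ independently with probability
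$$p_{bb'}=\zeta\,\frac{W_{bb'}w_bw_{b'}}{q_bq_{b'}},$$
where the constant $\zeta>0$ makes all these numbers at most one. Add the self-loops.

Let $\bar A$ be the block-constant matrix with entries $p_{bb'}$. With probability tending to one, the following hold.

- Any two nodes have a common neighbor, so the graph is connected.
- All degrees in $V_b$ equal $(1+o(1))n\zeta w_b^2/q_b$, by $Ww=w$ and Hoeffding's inequality.
- $\|A-\bar A\|_2=o(n)$, because $\mathbb E\operatorname{tr}(A-\bar A)^4=O(n^3)$.

Let $N$ be the matrix with orthonormal columns $\mathbf 1_{V_b}/\sqrt{n_b}$. Normalizing $\bar A$ by the limiting degrees gives the entries $W_{bb'}/(n\sqrt{q_bq_{b'}})$. So we can choose connected graphs with
$$\|\tilde A-NWN^\top\|_2\to0,\qquad n_b/n\to q_b.\tag{5}$$

For general $W$ and $q$, apply this to $(1-\theta)W+\theta ww^\top$ and $(1-\theta)q+\theta\mathbf 1/(rK)$. A diagonal sequence with $\theta\to0$ again satisfies (5), and its blocks are nonempty. Give the nodes of $V_{(a,k)}$ the label $k$.

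**The signals.** Define $J\xi=\sqrt n\,N(\xi\otimes Q)$. This is an isometry from $\mathbb R^r$ into the matrices with zero row sums. Set $X=\Delta X=Jx$.

By (4) and (5), $\|\tilde AJ\xi-JS\xi\|\to0$ for every $\xi$. Induction on the degree and uniform polynomial approximation give, for every continuous $f$,
$$\|f(\tilde L)J\xi-Jf(I-S)\xi\|\to0.\tag{6}$$

For $t\in\mathbb R^r$, let $Z^t$ have rows $t_a\Delta Y_i$ for $i\in V_{(a,k)}$. A row-by-row computation gives
$$\big\|Z^t-J\big((t_ay_a)_a\big)\big\|^2=\sum_{a,k}t_a^2\Big(\sqrt{n_{(a,k)}/n}-y_a\sqrt{\pi_k}\Big)^2\to0.\tag{7}$$
Taking $t=\mathbf 1$ gives $\|\Delta Y-Jy\|\to0$. Together with (6), this proves part 1.

Under the hypothesis of part 2, (6) and (7) give $\|Z-Z^t\|\to0$. The loss at a node is Lipschitz in its logits, so the errors of $Z$ and $Z^t$ differ by $o(1)$. By Lemma A.1, the error of $Z^t$ tends to $\sum_ay_a^2\varphi(t_a)$. ∎

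**Lemma A.4.** *Every symmetric $S$ with $\Lambda\,\||S|\|_2<1$ is realizable.*

*Proof.* Choose $\theta>0$ so that $M=\Lambda|S|+\theta\mathbf 1\mathbf 1^\top$ has spectral radius one. By the Perron–Frobenius theorem, $M$ fixes a positive vector $w$.

Let $u$ be the positive unit vector proportional to $(\pi_k^{-1/2})_k$. Then $u^\top Q=0$ and $0\le u_k^{-2}-1\le\Lambda$. Put
$$W=S\otimes(I-uu^\top)+M\otimes uu^\top .$$
This matrix satisfies (4) and fixes $w\otimes u$. Its entry at $((a,k),(a',l))$ is
$$u_ku_l(M_{aa'}-S_{aa'})\ \text{ if }k\ne l,\qquad u_k^2\big(M_{aa'}+(u_k^{-2}-1)S_{aa'}\big)\ \text{ if }k=l.$$
Both are positive, since $M_{aa'}>\Lambda|S_{aa'}|$ and $\Lambda\ge1$. ∎

**Proof of Theorem 5.1.** For each atom $\lambda$ of $\nu$, choose $y_\lambda,x_\lambda\in\mathbb R^2$ with Gram matrix $\nu(\{\lambda\})$. Let $y$ and $x$ be their direct sums, and let $S$ act as $1-\lambda$ on the corresponding summand. Then $(y,x)$ has profile $\nu$. In part 1 we also have $\|S\|_2\le\rho$.

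We choose a basis that makes the margins two-valued and $S$ realizable. By (1), $z=g(I-S)x$ equals $my+vy'$ for some unit vector $y'\perp y$. Take as the first two basis vectors
$$f_1=\cos\alpha\;y+\sin\alpha\;y',\qquad f_2=\sin\alpha\;y-\cos\alpha\;y'.$$
Complete the basis by orthonormal eigenvectors of the compression of $S$ to $\{f_1,f_2\}^\perp$. In these coordinates,
$$y=(\cos\alpha,\sin\alpha,0,\dots,0),$$
$$z=\big((m+v\tan\alpha)\cos\alpha,\ (m-v\cot\alpha)\sin\alpha,\ 0,\dots,0\big),$$
and
$$S=\begin{pmatrix}S_1&S_2^\top\\S_2&S_3\end{pmatrix},$$
where $S_1$ is $2\times2$ and $S_3$ is diagonal with $\|S_3\|_2\le\rho$.

Put $a=\|S_1\|_F$ and $b=\|S_2\|_F$. The first two columns of $S$ each have norm at most $\rho$, so $a^2+b^2\le2\rho^2$. Hence
$$\||S|\|_2\le\left\|\begin{pmatrix}a&b\\b&\rho\end{pmatrix}\right\|_2\le\sqrt{a^2+2b^2+\rho^2}\le\sqrt5\,\rho<\frac1\Lambda.$$
Lemmas A.4 and A.3 now prove part 1.

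For part 2, move each atom $\lambda$ to $1+\rho(\lambda-1)$ and use the filter $\hat g(\lambda)=g\big(1+\psi((\lambda-1)/\rho)\big)$. This preserves the response profile, and hence $m$ and $v$. Then apply part 1. ∎

### A.4 Proof of Theorem 5.2 and Corollary 5.3

**Proof of Theorem 5.2.** By Lemma A.2 and the compactness used in its proof,
$$\Gamma(h,B)=\min\{\mathbb E\varphi(T):\ |\mathbb ET|\le B\sqrt h,\ \mathbb ET^2\le B^2\}.\tag{8}$$
The actual margin is feasible in (8), because $\|Z\|\le B$ and
$$|\langle Z,\Delta Y\rangle|=|\langle\Delta X,g(\tilde L)\Delta Y\rangle|\le B\sqrt h.$$
Lemma A.1 gives $\mathcal E\ge\Gamma(h,B)$. The explicit bound follows from $\Phi^-(m,v)\ge\varphi(m)-v^2/16$. If $0\le g\le1$, then $g^2\le g$, so $\|g(\tilde L)\Delta Y\|^2\le\mathcal H_g\le1$.

Now let $K\le23$. The function $u\mapsto\varphi(\sqrt u)$ is convex if $t\varphi''(t)\ge\varphi'(t)$ for all $t>0$. By (2), this is equivalent to
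$$(K-1)(t-1)\le(2t+1)e^t.$$
This is clear for $t\le1$. For $t>1$ it follows from $e^t\ge e^2(t-1)$ and $3e^2>22$.

By Jensen's inequality, $\mathbb ET^2\le B^2$ therefore implies $\mathbb E\varphi(T)\ge\mathbb E\varphi(|T|)\ge\varphi(B)$. So the function
$$m\mapsto\min\{\mathbb E\varphi(T):\mathbb ET=m,\ \mathbb ET^2\le B^2\}$$
on $[-B,B]$ is minimal at $m=B$. It is convex by mixing, and hence nonincreasing. The minimum defining $\Gamma$ is thus attained at $m=B\sqrt h$. ∎

**Proof of Corollary 5.3.** Put $\ell=\log((K-1)/\sqrt\varepsilon)$. Fix $0<\theta<1/2$, put $R=\log(1/\theta)$, and assume $\varepsilon\le\theta^2$.

Let $T$ be feasible in (8) with $\mathbb E\varphi(T)\le\varepsilon$. We have $\varphi(-R)\ge(1+\theta)^{-2}$ and $\varphi(\ell-R)=(1+\theta/\sqrt\varepsilon)^{-2}$. Markov's inequality gives
$$\Pr(T<-R)\le(1+\theta)^2\varepsilon,\qquad\Pr(T\le\ell-R)\le4\theta^2.$$
Thus $\mathbb ET_-\le R+(1+\theta)B\sqrt\varepsilon$ by Cauchy–Schwarz, and $\mathbb ET_+\ge(1-4\theta^2)(\ell-R)$. Since $\mathbb ET\le B\sqrt h$,
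$$(1+\theta)B(\sqrt h+\sqrt\varepsilon)\ge(1-4\theta^2)\ell-2R.$$

Conversely, choose $B$ so that
$$B(1-\theta)(1-\sqrt\varepsilon)(\sqrt h+\sqrt\varepsilon)=\ell+R.$$
Take $m=B\sqrt h$, $v=B\sqrt{1-h}$ and $\sin^2\alpha=(1-\theta^2)\varepsilon$. Since $\tan\alpha\ge(1-\theta)\sqrt\varepsilon$ and $\sqrt{1-h}\ge1-\sqrt h$, we get $m+v\tan\alpha\ge\ell+R$. Also $\varphi(\ell+R)\le\theta^2\varepsilon$ and $\varphi\le1$. Hence
$$\Gamma(h,B)\le F_{m,v}(\alpha)\le\theta^2\varepsilon+(1-\theta^2)\varepsilon=\varepsilon.$$

As $\varepsilon\to0$, $\ell\to\infty$ uniformly in $K$ and $h$. Letting $\theta\to0$ afterwards completes the proof. ∎

### A.5 Proof of Theorem 5.4

**Lemma A.5.** *Let $R$ be a set of nodes. There is an input with $\|\Delta X\|\le B$ and*
$$Z_{i,c(i)}-Z_{ik}>\gamma\qquad\text{for all }i\in R,\ k\ne c(i)$$
*if and only if no $(\gamma/B)$-obstruction is supported in $R$.*

*Proof.* We may assume $R\neq\emptyset$. Let $\mathcal U$ be the set of reweighted label differences supported in $R$ with
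$$\langle U,\Delta Y\rangle=\frac\kappa n\sum_{i,k}\omega_{ik}=1.$$
As $U$ ranges over this simplex, $\langle U,Z\rangle$ ranges over the convex combinations of the gaps $Z_{i,c(i)}-Z_{ik}$ with $i\in R$. By the minimax theorem,
$$\max_{\|\Delta X\|\le B}\ \min_{U\in\mathcal U}\langle U,g(\tilde L)\Delta X\rangle=B\min_{U\in\mathcal U}\|g(\tilde L)U\|.$$
Comparing both sides with $\gamma$ proves the lemma. ∎

**Proof of Theorem 5.4.** By Lemma A.5, $\tau_g(\gamma/B)$ is the least number of nodes having a gap at most $\gamma$, over all inputs with $\|\Delta X\|\le B$.

At such a node, let $p$ be the probability of the correct class. Some wrong class has probability at least $e^{-\gamma}p$. The loss is therefore at least
$$(1-p)^2+e^{-2\gamma}p^2\ge\frac1{1+e^{2\gamma}},$$
and it is at most $2$. At any other node, each wrong class has probability at most $e^{-\gamma}$, so the loss is at most $K(K-1)e^{-2\gamma}$. This proves the first display.

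For unrestricted inputs, take $\gamma=0$. The lower bound does not depend on $B$. For the upper bound, choose an input whose gaps are all positive outside $\tau_g(0)$ nodes, and scale it to infinity.

Finally, there is a set of $\dim\ker g(\tilde L)$ nodes on which no nonzero kernel vector vanishes identically. The columns of a $0$-obstruction lie in the kernel, so this set meets its support. ∎

### A.6 Proof of Theorems 5.5 and 5.6

**Proof of Theorem 5.5.** Choose $m$ and $\alpha$ attaining $\Gamma(h,B)$, and let $t_1,t_2$ be the corresponding margins. Put $y=(\cos\alpha,\sin\alpha)$ and $z=(t_1y_1,t_2y_2)$. Then $\|z\|_2=B$ and $y\cdot z=m$. Suppose first that $z_1z_2\ne0$.

For part 1, there are two cases.

- If $z_1z_2>0$, take $w=|z|/B$ and $g_*(\lambda)=(1-\lambda)^2$.
- If $z_1z_2<0$, take the positive unit vector $w\perp z$ and $g_*(\lambda)=\lambda(2-\lambda)$.

The matrix $S=ww^\top$ is realizable, with $W=S\otimes I_K$. In both cases $g_*(I-S)=zz^\top/B^2$.

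Since $m^2/B^2\le h\le1$, there is $\theta\in[0,1]$ with $\theta+(1-\theta)m^2/B^2=h$. The filter $g=\theta+(1-\theta)g_*$ satisfies $g(I-S)z=z$ and $y^\top g(I-S)y=h$. Now apply Lemma A.3 with $x=z$.

For part 2, the lower bound is Theorem 5.2, because $\|\tilde A^k\Delta Y\|^2=\mathcal H_{2k}$. For sharpness, take two balanced classes. By Theorem 5.2 we may take $m=B\sqrt h$. Put $S=zz^\top/B^2$, $u=(1,1)/\sqrt2$ and
$$W=S\otimes(I-uu^\top)+|S|\otimes uu^\top.$$
The entries of $W$ are $(|S_{aa'}|\pm S_{aa'})/2\ge0$. It fixes $|z|\otimes u$ and satisfies (4). Since $S^kz=z$ and $y^\top S^{2k}y=h$, Lemma A.3 applies with $x=z$.

If $z_1z_2=0$, approximate $z$ by vectors of norm $B$ with nonzero entries. Keep $y$ and $\theta$ fixed and take a diagonal sequence. The limiting homophily degree and error are continuous in $z$, so both parts follow. ∎

**Proof of Theorem 5.6.** We use the gap form of the hardness theorem of Guruswami and Raghavendra (2009); see also Feldman et al. (2012, Theorem 1.1 and its proof). It concerns a list of examples $(a_j,b_j)\in\{0,1\}^d\times\{\pm1\}$, $j\le N$. For every fixed $\varepsilon'\in(0,1/4)$, it is NP-hard to distinguish the following cases.

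- (Yes) Some affine halfspace agrees with at least a $1-\varepsilon'$ fraction of the examples.
- (No) Every affine halfspace agrees with at most a $\frac12+\varepsilon'$ fraction.

Take $\varepsilon'=\varepsilon/2$, and repeat the list until $2d\le\varepsilon'N$. Form a clique of $N$ example nodes, labelled so that $\Delta\mathbf y_j=b_j$. Add $2d$ nodes $(r,0),(r,1)$, $r\le d$, with arbitrary labels. Join example $j$ to $(r,a_{jr})$ for each $r$, and add all self-loops.

Every example node has degree $N+d$. For $\xi\in\mathbb R^n$ and $\xi'=D^{-1/2}\xi$,
$$(\tilde A\xi)_j=\frac1{\sqrt{N+d}}\Big(\sum_{j'\le N}\xi'_{j'}+\sum_{r\le d}\xi'_{(r,a_{jr})}\Big).$$
The symmetric matrices $\tilde A^k$ and $\tilde A$ have the same range. So the possible logit differences $z_j$ on the example nodes are exactly the affine functions of $a_j$.

In the Yes case, shift the threshold slightly so that no example lies on the hyperplane, and scale the affine function to infinity. This gives $\inf_X\mathcal E\le(\varepsilon'N+2d)/n\le\varepsilon$.

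In the No case, write $\tanh(z/2)=\mathbb E\operatorname{sign}(z-\Theta)$, where $\Theta$ is a standard logistic variable. Averaging over these halfspaces gives
$$\frac1N\sum_jb_j\tanh(z_j/2)\le2\varepsilon'.$$
Moreover,
$$\varphi(b_jz_j)=\tfrac14\big(1-b_j\tanh(z_j/2)\big)^2\ge\tfrac14-\tfrac12b_j\tanh(z_j/2).$$
Since $n\le(1+\varepsilon')N$, every input satisfies
$$\mathcal E\ge\frac{1/4-\varepsilon'}{1+\varepsilon'}\ge\frac14-\varepsilon.\qquad∎$$
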